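# Identifying and Stabilizing Deterministic Nonlinear Systems Through Endpoint Inverse Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse dynamics losses are used to stop joint-embedding predictive architectures (JEPAs) from discarding information that feedback needs. The endpoint loss of Toso et al. (2026) regresses an action sequence on the first and last latent states. Its guarantee requires linear dynamics and exact action reconstruction. In a nonlinear system, the best decoder averages many action sequences, and the average need not even connect the two endpoints. We prove that this average nevertheless determines the state.

We consider deterministic systems with a continuously distributed initial state, driven by a policy plus Gaussian noise that satisfies a *shiftability* condition. The condition holds for white noise with a constant input matrix and a nonsingular closed-loop drift. It holds for every nonsingular system when the exploration is autoregressive and the state includes the previous action. At every horizon $H$, every measurable encoder that attains the Bayes risk is then almost everywhere injective on the $H$-step reachable sets.

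Suppose further that the system is analytic, there are no distractors, and the data cover an equilibrium whose linearization is controllable in $H$ steps. Then, within any compact class of smooth models, small prediction loss and small excess endpoint loss imply that a sufficiently long finite-horizon latent LQR locally stabilizes the physical system. The thresholds are not explicit. We show that they can be exponentially small, and that shiftability cannot be dropped.

## 1 Introduction

A controller that acts on a learned latent state can only correct the deviations that this state registers. JEPA world models (LeCun, 2022) learn their latent state without reconstructing observations, so some other part of the objective must keep those deviations visible. Toso et al. (2026) showed that prediction with the SIGReg regularizer (Balestriero and LeCun, 2025) can lose every unstable mode. They proposed the endpoint inverse dynamics loss (EP-IDM), a squared loss for recovering $H$ consecutive actions from the latent states at the two ends of the window. On a nonlinear CartPole, it raised the success rate of a latent linear quadratic regulator (LQR) from 0% to 100%.

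Their preservation theorem concerns a linear system on which the loss is exactly zero. With $m$ inputs and $n$ states, this requires $mH\le n$. In that regime the mechanism is direct: the latent states determine the actions, and the actions determine the final state.

At longer horizons, many action sequences join the same endpoints, and the optimal decoder returns their conditional mean. In a nonlinear system, this mean can hide a great deal. If two opposite maneuvers have the same effect, their mean is zero whatever that effect is. It is therefore unclear whether even a perfectly trained encoder must keep the state.

We show that it must, under a condition on exploration. Suppose that a change in the first action can be imitated by a change in the initial state. The conditional mean of that action, viewed across initial states, then determines its whole posterior distribution. We prove that this information propagates: once the first action is accounted for, the encoder is also optimal for the window that starts one step later. Repeating the argument reaches the final state. Our contributions are as follows.

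- **Regression preserves reachable states.** For deterministic dynamics with shiftable Gaussian exploration (Assumption 1), every Bayes-optimal encoder is almost everywhere injective on reachable sets (Theorem 1). This holds at every horizon and for merely measurable dynamics and encoders. It allows independent, time-correlated distractors and uses no prediction loss.

- **Near-optimal encoders suffice.** If the endpoints have a joint density, a small excess loss gives approximate state recovery on any region reachable from a common set of initial states, given the initial distractor (Theorem 2). The required accuracy does not depend on the encoder, its dimension, or the observation map.

- **Latent LQR stabilizes the nonlinear system.** Consider an analytic system without distractors, and an equilibrium covered by the data whose linearization is controllable in $H$ steps. With shiftable exploration and exact prediction, a smooth encoder cannot lose an unstable mode without paying a fixed positive excess loss. Over compact model classes, small losses yield a locally exponentially stabilizing controller (Theorem 3).

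- **Limits of action reconstruction.** Without shiftability, EP-IDM can miss a controllable unstable mode at every horizon (Lemma 2). With it, one-step inverse dynamics can still miss such a mode, and the EP-IDM penalty for missing it can be exponentially small (Lemma 3).

These results concern minimizers and near-minimizers, in the regime where the latent space is large enough to hold the state. We do not analyze optimization or process noise.

## 2 Related Work

Our results connect the theory of inverse dynamics with that of latent stabilization.

**Inverse dynamics for state recovery.** The closest precursor is Mhammedi et al. (2020), who recover the state of a stable linear system from nonlinear observations by regressing Gaussian inputs on them. Their argument uses a closed form for the conditional mean, which nonlinear systems lack. Brandfonbrener et al. (2023) also analyze linear latent dynamics. For finitely many latent states, multi-step inverse models filter exogenous distractors (Efroni et al., 2022; Lamb et al., 2022), although predicting only the first action can merge distinct states (Levine et al., 2024). Those methods fit action distributions. We fit only a mean, as do Ivashkov et al. (2026) and Toso et al. (2026).

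**Identifiability of JEPAs.** Klindt et al. (2026) identify Gaussian latent variables, and they name inverse dynamics as a possible route to non-Gaussian controlled ones. Zhang et al. (2026) treat controlled linear Gaussian dynamics. Liu et al. (2026) obtain componentwise identification for nonlinear stochastic transitions, using a likelihood and entropy objective and a rank condition on the transition densities. To our knowledge, no earlier result proves state recovery from squared-loss inverse dynamics for general underactuated nonlinear systems.

**Latent stabilization.** Lutkus et al. (2025) transfer latent stability certificates to nonlinear systems, up to the directions that the encoder discards. Lutkus et al. (2026) prove end-to-end stabilization of linear systems from multi-step state reconstruction, and they allow compression to the non-stable modes. Theorem 3 does not provide that compression. It instead covers nonlinear systems and encoders, with no reconstruction of observations.

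**Statistical tools.** That a Gaussian posterior mean determines the posterior is a classical consequence of Tweedie's formula (Robbins, 1956; Efron, 2011). We also use completeness of exponential families (Brown, 1986). The new step is their propagation through the dynamics (Proposition 1).

## 3 Setup

**System and data.** A training window is generated by

$$
x_{t+1}=f(x_t,a_t),\qquad a_t=\pi(x_t)+\xi_t,\qquad y_t=g(x_t,e_t).
$$

Here $x_t\in\mathbb R^n$ is the state, $a_t\in\mathbb R^m$ is the action, and $y_t$ is the observation. The variables $\xi_t\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, are independent of each other and of $x_0$. The policy $\pi$ is unknown and may be zero. The distractor $e=(e_0,\dots,e_H)$ is independent of $(x_0,\xi)$ and is otherwise arbitrary.

All maps are Borel, and the action sequence $\mathbf a=(a_0,\dots,a_{H-1})$ is square integrable. We write $x_H=f_H(x_0,\mathbf a)$.

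**Training objective.** An encoder $E$ produces $z_t=E(y_t)=\phi(x_t,e_t)\in\mathbb R^d$, where $\phi=E\circ g$. A predictor $P$ and an action decoder $D$ are trained with the losses of Toso et al. (2026):

$$
\mathcal L_{\rm pred}=\frac1H\sum_{t=0}^{H-1}\mathbb E\|P(z_t,a_t)-z_{t+1}\|^2,\qquad
\mathcal L_{\rm EP}=\frac1H\,\mathbb E\|D(z_0,z_H)-\mathbf a\|^2 .
$$

Let $M(x,x')=\mathbb E[\mathbf a\mid x_0=x,\ x_H=x']$. Since the distractor is independent,

$$
\mathcal L_{\rm EP}=\mathcal L^\star+\Delta,\qquad
\Delta:=\frac1H\,\mathbb E\|D(z_0,z_H)-M(x_0,x_H)\|^2 .
$$

The *Bayes risk* $\mathcal L^\star$ is the loss of the best decoder with access to both physical states. It is typically positive when $mH>n$. We call $\Delta$ the *excess loss*. Any encoder that determines the state achieves $\Delta=0$ with a suitable decoder.

**Exploration.** We require the noise to be added to a quantity that itself varies continuously in the data.

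**Assumption 1 (Shiftable exploration).** There are maps $c:\mathbb R^n\to\mathbb R^\ell$, $\mu:\mathbb R^n\to\mathbb R^m$ and $\Psi$ such that

$$
f(x,\pi(x)+\xi)=\Psi\big(c(x),\,\mu(x)+\xi\big)\quad\text{for all }x,\xi .
$$

For each $t<H$, the conditional law of $\mu(x_t)$ given $c(x_t)$ almost surely has a Lebesgue density.

Call a map *nonsingular* if preimages of Lebesgue-null sets are null. Diffeomorphisms are nonsingular, as are analytic maps whose Jacobian determinant is not identically zero.

**Lemma 1.** *Suppose that $x_0$ has a density. Assumption 1 holds for every $H$ in each of the following cases.*

1. *(Additive inputs.) $f(x,a)=f_0(x)+Ba$, where $B$ has full column rank and $f_0+B\pi$ is nonsingular.*
2. *(Mechanical systems.) $x=(q,v)$ follows the semi-implicit Euler scheme*
$$v^+=v+hW(q)^{-1}(\tau(q,v)+Ga),\qquad q^+=q+hv^+,$$
*with $h>0$, $W(q)\succ0$ and $G$ of full column rank. The map $(q,v)\mapsto(q,\ W(q)v+h\tau(q,v)+hG\pi(q,v))$ is nonsingular.*
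3. *(Correlated exploration.) The physical state obeys $s_{t+1}=\bar f(s_t,a_t)$, where each $\bar f(\cdot,a)$ is nonsingular. We take $x_t=(s_t,a_{t-1})$ and $a_t=\pi_0(s_t)+\rho\,a_{t-1}+\xi_t$, with a scalar $\rho\ne0$.*

The proof is in Appendix A.2. Case 3 places no restriction on how the action enters. It includes every smooth complete differential equation sampled with a zero-order hold, since each $\bar f(\cdot,a)$ is then a diffeomorphism. Its exploration is the familiar Ornstein–Uhlenbeck noise (Lillicrap et al., 2016).

**Latent LQR.** For stabilization, we add the following assumption.

**Assumption 2 (Controllable equilibrium).** There are no distractors, $f$ is real-analytic, and $f(x^\star,a^\star)=x^\star$. The Jacobians $(A,B)$ of $f$ at this point satisfy
$$\operatorname{rank}[A^{H-1}B\ \cdots\ AB\ \ B]=n.$$
The initial state has a density that is positive almost everywhere near $x^\star$.

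For $C^1$ maps $\phi$ and $P$, let $z^\star=\phi(x^\star)$ and $F=\partial\phi(x^\star)$. Let $(A_z,B_z)$ be the Jacobians of $P$ at $(z^\star,a^\star)$. The latent LQR gain $K_N$ is obtained from $S_0=0$ by

$$
K_N=-(I+B_z^\top S_NB_z)^{-1}B_z^\top S_NA_z,\qquad
S_{N+1}=I+A_z^\top S_N(A_z+B_zK_N). \tag{1}
$$

We use finitely many iterations because, when $d>n$, the data do not constrain $P$ away from the encoded states. The latent algebraic Riccati equation may then have no stabilizing solution.

A gain $K$ *stabilizes the physical system* if $x^\star$ is locally exponentially stable under $a_t=a^\star+K(z_t-z^\star)$. The pair $(A,F)$ is *detectable* if $\ker F$ contains no eigenvector of $A$ whose eigenvalue has modulus at least one.

## 4 Action Reconstruction Can Still Hide an Unstable Mode

We begin with two examples. In both, $x=(q,v)$, the initial state is standard Gaussian, and the actions are independent $\mathcal N(0,1)$ variables. The encoder is $z=v$.

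In both examples, two initial states that differ only in $q$ produce identical latent states under any latent controller. Their difference doubles at every step, so no such controller stabilizes the system.

**Lemma 2.** *The system*

$$
q_{t+1}=2q_t+v_t^2-1,\qquad v_{t+1}=a_t
$$

*satisfies Assumption 2 for every $H\ge2$. For every $H$, the encoder $z=v$ achieves $\mathcal L_{\rm pred}=0$ and $\Delta=0$.*

*Proof.* At $x^\star=(0,1)$ and $a^\star=1$, we have $B=(0,1)^\top$ and $AB=(2,0)^\top$. The predictor $P(z,a)=a$ is exact.

For $t<H-1$, changing the sign of $a_t$ preserves both the law of the data and the endpoints. Hence $\mathbb E[a_t\mid x_0,x_H]=0$. Since $a_{H-1}=v_H$, we obtain $M(x_0,x_H)=(0,\dots,0,z_H)$. ∎

Here the drift is singular, because the actuator forgets its past. If the exploration is changed to $a_t=\rho v_t+\xi_t$, with any $\rho\neq0$, then Lemma 1(1) applies. The results below show that this encoder is then no longer optimal for $H\ge2$.

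**Lemma 3.** *For $k\ge4$, the system*

$$
q_{t+1}=2q_t+\frac{\sin(kv_t)}{k},\qquad v_{t+1}=v_t+a_t
$$

*satisfies Assumptions 1 and 2 for every $H\ge2$. Its linearization at the origin does not depend on $k$. The encoder $z=v$ admits exact prediction and exact recovery of each action from consecutive latent states. At $H=2$, it also achieves $\Delta\le2k^2e^{-k^2/2}$.*

*Proof.* The drift is a diffeomorphism, $B=(0,1)^\top$, and $AB=(1,1)^\top$. Moreover, $z_{t+1}=z_t+a_t$. This proves all but the last claim.

For $H=2$, let $w=(a_0-a_1)/2\sim\mathcal N(0,1/2)$, which is independent of $(x_0,v_2)$. Let $D$ output $(z_2-z_0)/2$ for both actions. Then $\Delta=\mathbb E|\mathbb E[w\mid x_0,x_2]|^2$.

The state $x_2$ is a function of $x_0$, $v_2$ and $\theta=w\bmod 2\pi/k$. Therefore $\Delta\le\mathbb E|\mathbb E[w\mid\theta]|^2$. By Poisson summation, the density of $\theta$ is

$$
p(\theta)=\frac{k}{2\pi}\sum_{j\in\mathbb Z}e^{-j^2k^2/4}e^{\mathrm ijk\theta},
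$$

and $\mathbb E[w\mid\theta]=-p'(\theta)/(2p(\theta))$. For $k\ge4$,

$$
|\mathbb E[w\mid\theta]|\le\frac{k\sum_{j\ge1}je^{-j^2k^2/4}}{1-2\sum_{j\ge1}e^{-j^2k^2/4}}\le\sqrt2\,ke^{-k^2/4}.\qquad∎
$$

Thus a decoder that sees consecutive latent states, or the whole latent trajectory, need not protect the unstable mode. An endpoint decoder does protect it, as we show next. However, no lower bound on the penalty can be polynomial in the curvature of the system.

## 5 Preserving Reachable States and Unstable Modes

### 5.1 Preservation of Reachable States

**Theorem 1.** *Suppose that Assumption 1 holds. If a measurable encoder and decoder achieve $\Delta=0$, then there is a measurable map $h$ such that*

$$
x_H=h(x_0,e_0,z_H)\quad\text{almost surely}.
$$

*In particular, for almost every $(x_0,e)$, the map $\phi(\cdot,e_H)$ is injective on a set of full measure for the law of $x_H$ given $x_0$.*

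The proof is in Appendix A.3. Theorem 1 is the nonlinear counterpart of Theorem 1 of Toso et al. (2026), with Bayes optimality in place of exact reconstruction. It needs no relation between $mH$ and $n$. For a linear system in case 1 of Lemma 1 and a linear encoder $F$, it gives their conclusion at every horizon: $\ker F$ meets the $H$-step reachable subspace only at zero.

The argument explains why it helps to regress the whole sequence. The target $a_0$ forces $z_H$ to retain everything that $x_H$ reveals about $a_0$. Completeness of the Gaussian family then lets us condition on $x_1$ instead of $x_0$. The target $a_1$ now plays the role of a first action, and so on. Each target is used once.

The dependence on $e_0$ cannot be removed in general. For $x_{t+1}=x_t+a_t$ with white exploration and a static distractor $e$, the encoder $z=x+e$ is optimal. When almost every state is reachable and the distractors are independent, we obtain an exact characterization.

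**Corollary 1.** *Suppose that Assumption 1 holds and that $(x_0,x_H)$ has an almost everywhere positive density on $\mathbb R^{2n}$. Suppose that $e_0$ and $e_H$ are independent and identically distributed. Then an encoder attains the Bayes risk with some decoder if and only if $x_H$ is almost surely a measurable function of $z_H$.*

### 5.2 Robustness to Imperfect Training

**Theorem 2.** *Suppose that Assumption 1 holds and that $(x_0,x_H)$ has a density. Let $U_0,U\subset\mathbb R^n$ be Borel sets of positive measure such that this density is positive almost everywhere on $U_0\times U$.*

*For every $\delta>0$ there is $\varepsilon>0$ with the following property. Every measurable encoder and decoder with $\Delta\le\varepsilon$ admit a measurable map $h$ such that*

$$
\mathbb P\big(x_H\in U,\ \|h(e_0,z_H)-x_H\|>\delta\big)\le\delta .
$$

*The number $\varepsilon$ depends only on $\delta$, $U_0$, $U$ and the law of $(x_0,\mathbf a,x_H)$.*

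The proof is in Appendix A.4. It shows that the function $x\mapsto M(x,x')$ identifies the terminal state $x'$. We read an approximation of this function from the learned decoder by varying its first argument. This is why the threshold is uniform over all encoders and observation maps.

### 5.3 Stabilization by Latent LQR

Call a set $\mathcal M$ of models $(\phi,P,D)$ a *compact class* if:

- $\phi$ and $P$ are $C^1$, and $D$ is continuous;
- $\mathcal M$ is compact under locally uniform convergence of $\phi,\partial\phi,P,\partial P$ and $D$.

When $g$ is $C^1$, a fixed network architecture with smooth activations and weights in a compact set is an example.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There is $\varepsilon_0>0$, depending only on the system, its equilibrium, the exploration, the initial law and $H$, such that the following hold.*

**(a)** *Let $\phi$ and $P$ be $C^1$, and let $D$ be measurable. If $\mathcal L_{\rm pred}=0$ and $\Delta\le\varepsilon_0$, then $(A,F)$ is detectable. Every gain $K$ for which $A_z+B_zK$ is Schur stable stabilizes the physical system. So does $K_N$ for all sufficiently large $N$.*

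**(b)** *For every compact class $\mathcal M$ there is $N_0$ such that, for each $N\ge N_0$, there is $\eta>0$ with the following property. If a model in $\mathcal M$ satisfies*

$$
\mathcal L_{\rm pred}\le\eta\qquad\text{and}\qquad\Delta\le\varepsilon_0,
$$

*then its gain $K_N$ stabilizes the physical system.*

The proof is in Appendix A.5. Its main step is geometric. An exact predictor transports a discarded unstable direction along every trajectory. A loss of information at the equilibrium therefore spreads to a neighborhood whose size does not depend on the model, and Theorem 2 detects it.

Since $\varepsilon_0$ is positive, the decoder need not represent $M$ exactly. If $d\ge n$ and the encoder can output the state, take $\phi$ to be the identity padded with zeros and $P$ to be the corresponding copy of $f$. A continuous $L^2$ approximation of $M$ then gives a model with $\mathcal L_{\rm pred}=0$ and $\Delta\le\varepsilon_0/2$.

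**Corollary 2.** *In Theorem 3(b), suppose that $\mathcal M$ contains a model with $\mathcal L_{\rm pred}=0$ and $\Delta\le\varepsilon_0/2$. Let $0<\lambda\le\eta/\varepsilon_0$. Then every model within $\lambda\varepsilon_0/2$ of the minimum of $\mathcal L_{\rm pred}+\lambda\mathcal L_{\rm EP}$ over $\mathcal M$ has a stabilizing gain $K_N$.*

*Suppose also that the per-window loss has an integrable envelope over $\mathcal M$. Then, almost surely, every empirical minimizer has a stabilizing gain $K_N$ once the number of independent training windows is large enough.*

*Proof.* Such a near-minimizer satisfies $\mathcal L_{\rm pred}+\lambda\Delta\le\lambda\varepsilon_0\le\eta$, so Theorem 3(b) applies. The per-window loss is continuous on the compact metric space $\mathcal M$. With an integrable envelope, its empirical mean converges uniformly almost surely (Jennrich, 1969). Empirical minimizers are therefore eventually within $\lambda\varepsilon_0/2$ of the minimum. ∎

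## 6 Conclusion and Future Work

For deterministic nonlinear systems with shiftable Gaussian exploration, the conditional mean of the action sequence is enough to preserve reachable states. Near a controllable equilibrium of an analytic system, this gives a local stabilization guarantee for prediction with EP-IDM followed by latent LQR.

The results suggest correlating the exploration in time and choosing a horizon at which the linearization is controllable. The CartPole experiments of Toso et al. (2026) use uniform random actions and $H=3<n$, so they lie outside our hypotheses.

Three questions remain open. The first is process noise, which prevents the passage from one conditioning time to the next in our proof. The second is non-Gaussian exploration. The third is an explicit bound on $\varepsilon_0$, which by Lemma 3 must depend on how the exploration scale compares with the scale of the nonlinearity.

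## A Appendix

Appendix A.1 collects supporting results. Appendices A.2–A.5 prove Lemma 1, Theorem 1 with Corollary 1, Theorem 2, and Theorem 3, in that order. All random elements take values in standard Borel spaces, so regular conditional laws exist.

### A.1 Supporting Lemmas

We use three standard facts.

**(F1)** A real-analytic function on a connected open set that vanishes on a set of positive Lebesgue measure vanishes identically.

**(F2)** Suppose that $\gamma:\mathbb R^m\to\mathbb R$ is integrable with mean zero under $\mathcal N(\mu,I)$ for all $\mu$ in a set of positive Lebesgue measure. Then $\gamma=0$ almost everywhere.

Indeed, the Laplace transform of $\gamma(b)e^{-\|b\|^2/2}$ converges absolutely on a convex set of positive measure and is analytic in its interior. It vanishes there by (F1), and uniqueness of Laplace transforms applies (Brown, 1986, Chapter 2).

**(F3)** Suppose that $(A,B)$ is stabilizable and $(A,F)$ is detectable. The Riccati iterates for the cost $\sum_t\|Fx_t\|^2+\|a_t\|^2$, started at zero, increase to the stabilizing solution of the algebraic Riccati equation. This solution is the smallest cost matrix among stabilizing gains, and it is attained by the limiting gain. See Anderson and Moore (1979, Chapter 4) for the dual form.

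**Lemma A.1.** *Fix a probability kernel $Q$. Under $\mathbb P_\mu$, draw $b\sim\mathcal N(\mu,\Sigma)$ and then $(R,Y)\sim Q(b,\cdot)$, where $R$ is a finite-dimensional vector. Let $Z$ be a measurable function of $Y$. Suppose that, for every $\mu$ in a Borel set $\mathcal S$ of positive Lebesgue measure, $R$ is integrable and*

$$
\mathbb E_\mu[(b,R)\mid Y]=\mathbb E_\mu[(b,R)\mid Z].
$$

*Then, for every $\mu\in\mathcal S$:*

1. *$b$ and $Y$ are conditionally independent given $Z$;*
2. *$\mathbb E_\mu[R\mid b,Y]=\mathbb E_\mu[R\mid b,Z]$.*

*Proof.* After a linear change of $b$, we may take $\Sigma=I$. The laws $\mathbb P_\mu$ are equivalent, with $d\mathbb P_\mu/d\mathbb P_0\propto e^{\mu^\top b}$. Define

$$
m_Y(\mu)=\mathbb E_0[e^{\mu^\top b}\mid Y],\qquad m_Z(\mu)=\mathbb E_0[e^{\mu^\top b}\mid Z].
$$

Since $\mathbb E_0e^{j\|b\|}<\infty$ for every integer $j$, both functions are almost surely finite, positive and analytic on $\mathbb R^m$. Bayes' rule gives

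$$
\mathbb E_\mu[b\mid Y]=\nabla\log m_Y(\mu),\qquad \mathbb E_\mu[b\mid Z]=\nabla\log m_Z(\mu).
$$

By the hypothesis and Fubini's theorem, almost surely these gradients agree for almost every $\mu\in\mathcal S$. By (F1), they agree for every $\mu$. Since $m_Y(0)=m_Z(0)=1$, we get $m_Y=m_Z$.

Thus, under $\mathbb P_0$, the conditional law of $b$ given $Y$ equals its conditional law given $Z$. Equivalently, the law of $Y$ given $(b,Z)$ is a kernel $\kappa_Z$ that does not depend on $b$. Reweighting by a function of $b$ does not change this conditional law. It is therefore $\kappa_Z$ under every $\mathbb P_\mu$, which proves (1).

For (2), let $\chi$ be bounded and measurable, and set

$$
\tilde\chi=\chi(Y)-\int\chi\,d\kappa_Z .
$$

This is a bounded function of $Y$ that does not depend on $\mu$, and $\mathbb E_\mu[\tilde\chi\mid b,Z]=0$. For $\mu\in\mathcal S$, the hypothesis gives

$$
\mathbb E_\mu[R\tilde\chi]=\mathbb E_\mu\big[\mathbb E_\mu[R\mid Z]\,\tilde\chi\big]=0.
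$$

Apply (F2) to each coordinate of $\gamma(b)=\int R\tilde\chi\,dQ(b,\cdot)$. We obtain $\gamma=0$ almost everywhere. Hence, for every bounded measurable $\psi$,

$$
\begin{aligned}
\mathbb E_\mu[R\,\chi(Y)\psi(b)]
&=\mathbb E_\mu\big[R\;\mathbb E_\mu[\chi(Y)\mid b,Z]\,\psi(b)\big]\\
&=\mathbb E_\mu\big[\mathbb E_\mu[R\mid b,Z]\;\chi(Y)\psi(b)\big].
\end{aligned}
$$

A monotone class argument extends this from products to all bounded functions of $(b,Y)$. This proves (2). ∎

**Lemma A.2.** *Under Assumption 2, the pair $(x_0,x_H)$ has a density. It is positive almost everywhere on $U_0\times U$ for some open balls $U_0$ and $U$ centered at $x^\star$.*

*Proof.* Given $x_0$, the density of $\mathbf a$ is a product of Gaussian densities and is everywhere positive. Hence $(x_0,\mathbf a)$ has a density that is positive almost everywhere near $(x^\star,\mathbf a^\star)$, where $\mathbf a^\star=(a^\star,\dots,a^\star)$.

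The analytic map $(x,\mathbf a)\mapsto(x,f_H(x,\mathbf a))$ has rank $2n$ at that point, because $\partial_{\mathbf a}f_H$ is the controllability matrix there. By (F1), applied to a nonzero minor, it has rank $2n$ outside a null set.

Near each point of rank $2n$, the map is a coordinate projection in suitable smooth coordinates. Preimages of null sets are therefore null, which gives a density. Applying the same local form at $(x^\star,\mathbf a^\star)$ shows that every non-null subset of a small product $U_0\times U$ has positive probability. ∎

### A.2 Proof of Lemma 1

In each case we show that, if $x_t$ has a density, then so do $(c(x_t),\mu(x_t))$ and $x_{t+1}$. Induction then gives Assumption 1. We use that nonsingular maps, and the addition of independent noise, preserve absolute continuity.

*Case 1.* Let the columns of $N$ be an orthonormal basis of $(\operatorname{range}B)^\perp$, and let $f_\pi=f_0+B\pi$. Set

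$$
c=N^\top f_\pi,\qquad \mu=B^\dagger f_\pi,\qquad \Psi(c,b)=Nc+Bb.
$$

The pair $(c,\mu)$ is an invertible linear function of $f_\pi(x_t)$, which has a density. The state $x_{t+1}=f_\pi(x_t)+B\xi_t$ has a density as well.

*Case 2.* Let $p=W(q)v+h\tau(q,v)+hG\pi(q,v)$, so that $W(q)v^+=p+hG\xi$. Let the columns of $N$ be an orthonormal basis of $(\operatorname{range}G)^\perp$. Set $c=(q,N^\top p)$ and $\mu=(hG)^\dagger p$. Then

$$
W(q)v^+=NN^\top p+hG(\mu+\xi),
$$

so $x^+$ is a function of $(c,\mu+\xi)$. By hypothesis $(q,p)$ has a density, and hence so do $(c,\mu)$ and $(q,p+hG\xi)$. By Fubini's theorem, $(q,v^+)$ has a density. Finally, $x^+$ is an invertible linear function of $(q,v^+)$.

*Case 3.* Set $c(x_t)=s_t$, $\mu(x_t)=\pi_0(s_t)+\rho a_{t-1}$ and $\Psi(c,b)=(\bar f(c,b),b)$. Since $\rho\ne0$, Fubini's theorem shows that $(s_t,\mu(x_t))$ has a density. Hence $(s_t,a_t)$ has one. The map $(s,a)\mapsto(\bar f(s,a),a)$ is nonsingular, again by Fubini's theorem, so $x_{t+1}$ has a density. ∎

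### A.3 Proof of Theorem 1

We prove a slightly more general statement, which is also used for Theorem 2.

**Proposition 1.** *Suppose that Assumption 1 holds. Let $Y=(x_H,e)$, and let $Z$ be any measurable function of $Y$. If*

$$
\mathbb E[\mathbf a\mid x_0,Y]=\mathbb E[\mathbf a\mid x_0,Z],
$$

*then $x_H$ is almost surely a measurable function of $(x_0,Z)$.*

*Proof.* Write

$$
c_t=c(x_t),\qquad \mu_t=\mu(x_t),\qquad b_t=\mu_t+\xi_t,\qquad R_t=(a_{t+1},\dots,a_{H-1}).
$$

Let $\mathcal F_t=\sigma(x_0,\xi_0,\dots,\xi_{t-1})$. We prove by induction on $t<H$ that

$$
\mathbb E[(a_t,R_t)\mid x_t,Y]=\mathbb E[(a_t,R_t)\mid x_t,Z]. \tag{2}
$$

The case $t=0$ is the hypothesis. Assume that (2) holds at time $t$.

Given $\mathcal F_t$, the variable $b_t$ has law $\mathcal N(\mu_t,\Sigma)$. Given $\mathcal F_{t+1}$, the law of $(R_t,Y)$ depends only on $x_{t+1}=\Psi(c_t,b_t)$. Denote this law by $Q_{c_t}(b_t,\cdot)$.

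Thus the law of $(b_t,R_t,Y)$ given $\mathcal F_t$ is the law $\mathbb P_{\mu_t}$ of Lemma A.1, for the kernel $Q_{c_t}$. It depends only on $(c_t,\mu_t)$. For these variables, conditioning on $x_t$ can therefore be replaced by conditioning on $(c_t,\mu_t)$ or on $\mathcal F_t$.

Since $a_t-b_t$ is a function of $x_t$, equation (2) gives

$$
\mathbb E[(b_t,R_t)\mid c_t,\mu_t,Y]=\mathbb E[(b_t,R_t)\mid c_t,\mu_t,Z].
$$

Disintegrate this identity, together with $\mathbb E\|R_t\|<\infty$, first over $c_t$ and then over $\mu_t$. For almost every value $c$ of $c_t$, the hypothesis of Lemma A.1 holds for $Q_c$ on a Borel set $\mathcal S_c$ with

$$
\mathbb P(\mu_t\in\mathcal S_c\mid c_t=c)=1.
$$

By Assumption 1, the set $\mathcal S_c$ has positive Lebesgue measure. Both conclusions of the lemma therefore hold for almost every $(c_t,\mu_t)$. Since $\mathcal F_{t+1}=\mathcal F_t\vee\sigma(b_t)$, they read

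$$
\operatorname{Law}(Y\mid\mathcal F_{t+1},Z)=\operatorname{Law}(Y\mid\mathcal F_t,Z), \tag{3}
$$

$$
\mathbb E[R_t\mid\mathcal F_{t+1},Y]=\mathbb E[R_t\mid\mathcal F_{t+1},Z]. \tag{4}
$$

The law of $(R_t,Y)$ given $\mathcal F_{t+1}$ depends only on $x_{t+1}$. Hence (4) is exactly (2) at time $t+1$. This completes the induction and establishes (3) for every $t<H$.

Chaining (3) gives

$$
\operatorname{Law}(Y\mid\mathcal F_H,Z)=\operatorname{Law}(Y\mid x_0,Z).
$$

The component $x_H$ of $Y$ is $\mathcal F_H$-measurable. Its conditional law on the left is therefore the point mass at $x_H$, and the same holds on the right. Hence $x_H$ is a measurable function of $(x_0,Z)$. ∎

*Proof of Theorem 1.* Take $Z=(e_0,z_H)$. Independence of $e$ and the condition $\Delta=0$ give

$$
\mathbb E[\mathbf a\mid x_0,Y]=M(x_0,x_H)=D(\phi(x_0,e_0),z_H).
$$

The right side is a function of $(x_0,Z)$. By the tower property, it equals $\mathbb E[\mathbf a\mid x_0,Z]$, so Proposition 1 applies. For almost every $(x_0,e)$, the resulting map $h(x_0,e_0,\cdot)$ is an almost sure left inverse of $\phi(\cdot,e_H)$. ∎

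*Proof of Corollary 1.* The joint law of $(x_0,e_0)$ and $(x_H,e_H)$ is equivalent to the product of their marginals. If $\Delta=0$, Fubini's theorem lets us fix one value of $(x_0,e_0)$ in Theorem 1. This gives $x_H=\bar h(z_H)$ almost surely.

Conversely, suppose that such a map $\bar h$ exists. The laws of $(x_0,e_0)$ and $(x_H,e_H)$ are equivalent, so also $x_0=\bar h(z_0)$ almost surely. The decoder $D(z,z')=M(\bar h(z),\bar h(z'))$ has $\Delta=0$. ∎

### A.4 Proof of Theorem 2

Let $\nu$ be the law of $x_0$ conditioned on $U_0$. Let $\nu'$ be the law of $x_H$ restricted to $U$, without normalization. We may assume that $\nu'(U)>\delta$, since otherwise there is nothing to prove.

Let $\mathcal H=L^2(\nu;\mathbb R^{mH})$. With $\tanh$ applied coordinatewise, define the Borel map

$$
T:U\to\mathcal H,\qquad T(x')=\tanh M(\cdot,x').
$$

**Step 1: $T$ is injective outside a null set.** There is a Borel map $\operatorname{ev}$ such that, for every $u\in\mathcal H$, we have $\operatorname{ev}(u,x)=u(x)$ for $\nu$-almost every $x$. For example, take the coordinatewise upper limit of the $\nu$-averages of $u$ over the dyadic cubes containing $x$, and use martingale convergence.

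Condition the data on $x_0\in U_0$. The new law is absolutely continuous with respect to the old one, so Assumption 1 still holds. The conditional mean $M$ is unchanged. Define $Z=T(x_H)$ if $x_H\in U$, and $Z=x_H$ otherwise, with values in the disjoint union of $\mathcal H$ and $\mathbb R^n$.

Because $(x_0,x_H)$ has a density,

$$
\tanh M(x_0,x_H)=\operatorname{ev}(Z,x_0)\quad\text{almost surely on }\{x_H\in U\}.
$$

Thus $M(x_0,x_H)$ is a function of $(x_0,Z)$. Proposition 1 gives $x_H=h_0(x_0,Z)$ almost surely.

The density is positive on $U_0\times U$, so $x'=h_0(x,T(x'))$ for almost every $(x,x')$ in that set. Fixing a suitable $x$ shows that $T$ is injective on a Borel set $U_1\subset U$ of full measure.

**Step 2: a uniformly continuous inverse.** By Lusin's theorem, there is a compact set $C\subset U_1$ on which $T$ is continuous and for which $\nu'(U\setminus C)\le\delta/2$. The inverse of $T|_C$ is uniformly continuous. Choose $r>0$ such that

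$$
x',x''\in C,\quad\|T(x')-T(x'')\|_{\mathcal H}\le3r
\quad\Longrightarrow\quad\|x'-x''\|\le\delta .
$$

Choose $x^1,\dots,x^J\in C$ whose images form an $r$-net of $T(C)$. None of these choices involves the learned model.

**Step 3: reading the state from the decoder.** Define

$$
\widehat T(e_0,z)=\tanh D(\phi(\cdot,e_0),z)\in\mathcal H.
$$

Let $h(e_0,z)$ be the first point $x^j$ that minimizes $\|T(x^j)-\widehat T(e_0,z)\|_{\mathcal H}$.

Suppose that $x_H\in C$ and $\|\widehat T(e_0,z_H)-T(x_H)\|_{\mathcal H}\le r$. Some net point lies within $2r$ of $\widehat T(e_0,z_H)$. The selected point is then within $3r$ of $T(x_H)$, so $\|h(e_0,z_H)-x_H\|\le\delta$. Markov's inequality gives

$$
\mathbb P\big(x_H\in U,\ \|h(e_0,z_H)-x_H\|>\delta\big)\le\frac\delta2+\frac{\mathcal E}{r^2}, \tag{5}
$$

where

$$
\mathcal E=\mathbb E\big[\mathbf 1_U(x_H)\,\|\widehat T(e_0,z_H)-T(x_H)\|_{\mathcal H}^2\big].
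$$

The finite measure $\nu\otimes\nu'$ is absolutely continuous with respect to the law of $(x_0,x_H)$. Let $w$ be its density. Since $e$ is independent of the states, for every $L>0$,

$$
\begin{aligned}
\mathcal E&=\mathbb E\Big[w(x_0,x_H)\,\|\tanh D(z_0,z_H)-\tanh M(x_0,x_H)\|^2\Big]\\
&\le LH\Delta+4mH\,\mathbb E\big[w\,\mathbf 1_{\{w>L\}}\big].
\end{aligned}
$$

Here we used that $\tanh$ is $1$-Lipschitz and bounded by one. Choose $L$ so that the second term is at most $r^2\delta/4$. Set $\varepsilon=r^2\delta/(4LH)$. If $\Delta\le\varepsilon$, then (5) is at most $\delta$. ∎

### A.5 Proof of Theorem 3

Translate coordinates so that $x^\star=0$ and $a^\star=0$. Let $\Phi_{\ge1}$ be the real invariant subspace of $A$ associated with the eigenvalues of modulus at least one. If it is trivial, detectability is automatic, and we take $\varepsilon_0=1$ and omit Steps 1 and 2.

Let $\mathcal O$ be an open ball around zero on which the density of $x_0$ is positive almost everywhere. If $\mathcal L_{\rm pred}=0$, then its first term and continuity give

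$$
\phi(f(x,a))=P(\phi(x),a)\qquad\text{for all }x\in\mathcal O,\ a\in\mathbb R^m. \tag{6}
$$

In particular, $P(z^\star,0)=z^\star$, and differentiation gives

$$
FA=A_zF,\qquad FB=B_z. \tag{7}
$$

**Step 1: choice of $\varepsilon_0$.** Take $U_0$ and $U$ from Lemma A.2. The matrix $\partial_{\mathbf a}f_H(0,0)$ has rank $n$. After shrinking $U$, the implicit function theorem gives a smooth map $\alpha:U\to\mathbb R^{mH}$ with

$$
\alpha(0)=0,\qquad f_H(0,\alpha(x'))=x' .
$$

Shrink $U$ further so that every trajectory from zero under these action sequences stays in $\mathcal O$.

For a unit vector $v\in\Phi_{\ge1}$, define the vector field

$$
V_v(x')=\partial_xf_H(0,\alpha(x'))\,v,\qquad x'\in U.
$$

It is smooth in $(x',v)$. Moreover, $V_v(0)=A^Hv\neq0$, because $A$ is invertible on $\Phi_{\ge1}$.

By compactness of the unit sphere, there are a ball $U'\subset U$, a small time $\tau>0$ and a number $\delta_1>0$ that work for all such $v$ as follows. The flow of $V_v$ from $U'$ stays in $U$ up to time $\tau$, and its time-$\tau$ map $\Theta_v$ satisfies

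$$
\|\Theta_v(x')-x'\|\ge3\delta_1,\qquad|\det\partial\Theta_v(x')|\ge\tfrac12
\qquad(x'\in U'). \tag{8}
$$

The state $x_H$ has an almost everywhere positive density on the bounded set $U$. Hence there is $\delta_2>0$ such that every Borel subset of $U$ with volume at least $\operatorname{vol}(U')/3$ has probability greater than $\delta_2$.

Let $\varepsilon_0$ be the threshold of Theorem 2 for $\delta=\min\{\delta_1,\delta_2\}$. No choice so far depends on the model.

**Step 2: detectability.** Suppose that $\mathcal L_{\rm pred}=0$ and $\Delta\le\varepsilon_0$, but that $(A,F)$ is not detectable. Taking the real or imaginary part of an offending eigenvector gives a real unit vector $v\in\Phi_{\ge1}$ with $Fv=0$.

Fix $x'\in U$. Iterating (6) shows that, for $x$ near zero, $\phi(f_H(x,\alpha(x')))$ is a $C^1$ function of $\phi(x)$. Differentiate at $x=0$ in the direction $v$. Since $Fv=0$, we obtain

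$$
\partial\phi(x')\,V_v(x')=0.
$$

Thus $\phi$ is constant along the flow of $V_v$, and $\phi\circ\Theta_v=\phi$ on $U'$.

Let $h$ be the map given by Theorem 2, and set

$$
\mathcal B=\{x'\in U:\ \|h(\phi(x'))-x'\|>\delta_1\}.
$$

For $x'\in U'$, the points $x'$ and $\Theta_v(x')$ have the same encoding and are at least $3\delta_1$ apart. At least one of them therefore belongs to $\mathcal B$. Since $\Theta_v$ is injective, (8) and a change of variables give

$$
\operatorname{vol}(U')\le\operatorname{vol}(\mathcal B)+2\operatorname{vol}(\mathcal B).
$$

Hence $\mathbb P(x_H\in\mathcal B)>\delta_2\ge\delta$. Since $\delta_1\ge\delta$, this contradicts Theorem 2.

**Step 3: stabilization with exact prediction.** Under the gain $K$, the physical closed loop is $C^1$, fixes zero, and has Jacobian $A+BKF$ there. It suffices to show that this matrix is Schur stable.

First suppose that $A_z+B_zK$ is Schur stable. The argument here is the linear one of Lutkus et al. (2026, Proposition 3.4). Let $(A+BKF)u=\zeta u$ with $|\zeta|\ge1$. By (7),

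$$
(A_z+B_zK)Fu=\zeta Fu,
$$

so $Fu=0$. Then $Au=\zeta u$, and detectability gives $u=0$.

Next consider $K_N$. Set $\bar S_N=F^\top S_NF$ and $\bar K_N=K_NF$. Substituting (7) into (1) gives $\bar S_0=0$ and

$$
\bar K_N=-(I+B^\top\bar S_NB)^{-1}B^\top\bar S_NA,\qquad
\bar S_{N+1}=F^\top F+A^\top\bar S_N(A+B\bar K_N).
$$

These are the Riccati iterates of the physical linearization, with state cost $F^\top F$. By (F3), the matrix $A+B\bar K_N$ is Schur stable for all large $N$. This proves (a).

**Step 4: compact classes.** Both $\mathcal L_{\rm pred}$ and $\Delta$ are lower semicontinuous on $\mathcal M$, by Fatou's lemma. Hence

$$
\mathcal M_0=\{(\phi,P,D)\in\mathcal M:\ \mathcal L_{\rm pred}=0,\ \Delta\le\varepsilon_0\}
$$

is compact. If it is empty, take $N_0=1$.

Otherwise, (F3) shows that on $\mathcal M_0$ the continuous matrices $\bar S_N$ increase to a limit $\bar S_\infty$. The function $\operatorname{tr}\bar S_\infty$ is lower semicontinuous, as a supremum of continuous functions. It is also upper semicontinuous: it is the infimum, over stabilizing gains for $(A,B)$, of costs that are affine in $F^\top F$.

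Dini's theorem therefore gives uniform convergence of the traces. Since $\bar S_\infty-\bar S_N\succeq0$, the matrices converge uniformly, and so do the gains. The limiting closed-loop matrices form a compact set of Schur stable matrices. Thus there is $N_0$ such that $A+BK_NF$ is Schur stable on all of $\mathcal M_0$ for every $N\ge N_0$.

Fix $N\ge N_0$. By (1), the matrix $A+BK_NF$ depends continuously on the model throughout $\mathcal M$. Suppose that no $\eta$ has the stated property. Then there is a sequence of models in $\mathcal M$ with

$$
\mathcal L_{\rm pred}\to0,\qquad\Delta\le\varepsilon_0,
$$

for which this matrix has spectral radius at least one. A subsequence converges, and its limit belongs to $\mathcal M_0$ by lower semicontinuity. The limit also has spectral radius at least one, which contradicts the choice of $N_0$. This proves (b). ∎
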